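\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\lie}{\mathcal{L}}
\newcommand{\pp}[1]{#1^{\langle d\rangle}}
\DeclareMathOperator{\spn}{span}

\title{Degree-Bounded Change-of-Bases Abstractions\\ by a Single Minimal Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a shorter proof of Sankaranarayanan's theorem on change-of-bases
abstractions. Its data are an ordinary differential equation with a solution
from every state of its domain, a degree bound $d$, and a finite-dimensional
space of differentiable functions. The theorem states that an iterative
refinement of this space converges, that the limit defines a polynomial
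abstraction of degree at most $d$, and that the limit contains the components
of every such abstraction drawn from the initial space. We obtain all three
claims in one paragraph, by choosing the smallest iterate that contains all of
these components. The proof uses only the chain rule and elementary linear
algebra. The same argument applies to discrete and hybrid systems with finitely
many locations and transitions, under any fair order of refinement.
\end{abstract}

\section{Introduction}

In this paper, we revisit the correctness of a search procedure for
\emph{change-of-bases} (CoB) transformations due to
Sankaranarayanan~\cite{S12}. A CoB transformation is a tuple of functions of
the state whose values obey an autonomous system of their own. The procedure
receives a finite-dimensional space $V_0$ of differentiable functions and a
bound $d\geq 1$. In each round, it keeps those functions whose derivative along
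the flow is a polynomial of degree at most $d$ in the functions currently held.
The main theorem of that work~\cite[Theorem~2.5]{S12} makes three claims. The
rounds \emph{converge}. The limit is \emph{sound}: a basis of it is a
transformation to a system of degree at most $d$. The limit is
\emph{complete}: it contains the components of every such transformation over
$V_0$.

The known proof goes through an intermediate notion, the $d$-closed vector
space. It turns closed spaces into transformations, turns transformations into
closed spaces, proves convergence by counting dimensions, and proves
completeness by induction over the rounds.

We make two contributions: (a) a proof of the full theorem that has no
auxiliary lemmas, never turns a transformation into a closed space, and obtains
convergence and completeness from the same choice of an iterate; and (b) a
proof of the corresponding theorem for discrete and hybrid systems with
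finitely many locations and transitions, for which \cite{S12} describes the
procedure but states no convergence or completeness theorem. The original
argument is already elementary. Our gain is that fewer steps are needed, and
Section~\ref{sec:eval} identifies them.

\subsection{Motivating Example}

\begin{example}\label{ex:ode}
The running example of \cite{S12} is the following system on $\R^2$:
\[ \dot x = xy+2x,\qquad \dot y=-\tfrac12y^2+7y+1 . \]
Take $d=1$ and $V_0=\spn\{x,xy,xy^2,y,y^2\}$. Writing $\lie$ for the derivative
along the flow, we have
\[
\begin{array}{lll}
\lie x=2x+xy, & \lie(xy)=x+9xy+\tfrac12xy^2, & \lie(xy^2)=2xy+16xy^2,\\[2pt]
\lie y=1+7y-\tfrac12y^2, & \lie(y^2)=2y+14y^2-y^3 .
\end{array}
\]
The first round discards $y^2$, which needs $y^3$. The second discards $y$,
which needs $y^2$. The functions $x,xy,xy^2$ need only one another, so no round
can be the first to discard one of them. Our proof applies this observation to
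the components of all transformations at once.
\end{example}

\subsection{Related Work}

The procedure and the theorem are Sankaranarayanan's. The affine case appeared
in \cite{S11}, and the case of general degree in \cite{S12}. The observation
that a round preserves the components of a transformation is the inductive step
of his proof, and it remains the heart of ours. Boreale~\cite{B18} gives a
complete algorithm for the linear abstractions of a polynomial system that fit
a template, taking the initial set into account through an invariant ideal.

Descending chains of subspaces are classical in geometric control
theory~\cite{W85}. They also compute maximal Koopman-invariant subspaces: see
Haseli and Cort\'es~\cite[Theorem~5.1]{HC19}, and the very short treatment by
Chen, Mezi\'c and Tang~\cite[Proposition~3]{CMT26}. These results concern
linear closure. The latter proof, like that of \cite{S12}, consists of a
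dimension count and a separate induction for each invariant subspace.

The two devices that we use are standard. Collecting all solutions into one
object is the idea behind Tarski's fixed point theorem~\cite{T55}. Replacing a
descending chain argument by the choice of a minimal element is routine in
algebra~\cite[Chapter~6]{AM69}.

\paragraph{Discrete Systems:}
Zhu and Kincaid~\cite[Section~3.3]{ZK21} construct the best deterministic
abstraction of a transition system by applying Tarski's theorem to a lattice of
spaces of linear functionals. Cyphert and Kincaid~\cite{CK23} construct best
solvable abstractions with respect to polynomial maps of bounded degree.

\paragraph{Organization:}
Section~\ref{sec:ode} contains the whole proof for ordinary differential
equations (ODEs). Section~\ref{sec:hybrid} treats discrete and hybrid systems.
Section~\ref{sec:eval} compares the proof with the earlier arguments.

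\section{Abstractions for ODEs}\label{sec:ode}

\subsection{Preliminaries: Systems and Transformations}

A \emph{continuous system} $\langle X_0,F,X_I\rangle$ has a set of initial
states $X_0\subseteq\R^n$, a domain $X_I\subseteq\R^n$, and a vector field
$F:X_I\to\R^n$. A \emph{trajectory} is a solution $\tau:[0,T)\to X_I$ of
$\dot\tau=F(\tau)$, with $T>0$. We assume throughout that a trajectory starts
at every point of $X_I$. In \cite{S12}, this is ensured by taking $F$ to be a
locally Lipschitz field on a manifold. The \emph{Lie derivative} of a
differentiable $g:\R^n\to\R$ is the function $\lie g=\nabla g\cdot F$ on $X_I$.

\begin{definition}\label{def:cob}
A differentiable map $\alpha=(\alpha_1,\dots,\alpha_r):\R^n\to\R^r$ is a
\emph{degree-$d$ CoB transformation} if there is a polynomial vector field $G$
on $\R^r$, of degree at most $d$, such that $\alpha\circ\tau$ solves
$\dot y=G(y)$ for every trajectory $\tau$. It is a transformation \emph{over}
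a space $V$ if all of its components lie in $V$.
\end{definition}

The abstract system is then $\langle\alpha(X_0),G,\R^r\rangle$. It simulates
the original system in the sense of \cite[Definition~2.3]{S12}. Conversely, the
map of any such simulation by a system of degree at most $d$ satisfies
Definition~\ref{def:cob}.

The chain rule gives $\frac{d}{dt}\alpha_j(\tau(t))=(\lie\alpha_j)(\tau(t))$.
Since the trajectories cover $X_I$, the requirement on $\alpha$ and $G$ is
equivalent to
\begin{equation}\label{eq:cob}
\lie\alpha_j=G_j\circ\alpha\quad\text{on } X_I,\qquad j=1,\dots,r .
\end{equation}

\subsection{Refining Vector Spaces}

Let $V$ be a finite-dimensional space of functions on $\R^n$. We write $\pp V$
for the span of all products of at most $d$ members of $V$, restricted to
$X_I$. The empty product is $1$. If the components of a tuple $\alpha$ span
$V$, then writing each factor as a linear combination of these components and
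multiplying out gives
\begin{equation}\label{eq:expand}
\pp V=\{\,(p\circ\alpha)|_{X_I} : p \text{ is a polynomial of degree at most } d\,\}.
\end{equation}
The iteration of \cite{S12} is
\begin{equation}\label{eq:iter}
V_{i+1}=\{\,g\in V_i : \lie g\in\pp{V_i}\,\}.
\end{equation}
Here $V_{i+1}$ is the preimage of a vector space under the linear map
$\lie|_{V_i}$, so it is a subspace of $V_i$.

\subsection{Finding All Transformations}

\begin{theorem}[{Sankaranarayanan \cite[Theorem~2.5]{S12}}]\label{thm:main}
Consider a continuous system as above, a bound $d\geq1$, and a
finite-dimensional space $V_0$ of differentiable functions. The
iteration~\eqref{eq:iter} becomes constant after finitely many steps, at a
subspace $V^*\subseteq V_0$ with the following properties.
\begin{enumerate}
\item Every tuple that spans $V^*$, in particular every basis, is a degree-$d$
CoB transformation.
\item Every degree-$d$ CoB transformation over $V_0$ has all of its components
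in $V^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A\subseteq V_0$ be the set of all components of all degree-$d$ CoB
transformations over $V_0$. Among the iterates that contain $A$, choose $V_k$
of least dimension. By~\eqref{eq:cob}, the Lie derivative of a member of $A$ is
a polynomial of degree at most $d$ in members of $A$, so it lies in
$\pp{V_k}$. Hence
\[ A\subseteq V_{k+1}\subseteq V_k , \]
and minimality forces $V_{k+1}=V_k$. The iteration therefore stays at
$V^*=V_k\supseteq A$, which proves convergence and statement~2. If $\alpha$
spans $V_k$, then each $\alpha_j$ lies in $V_{k+1}$, so
$\lie\alpha_j\in\pp{V_k}$. By~\eqref{eq:expand}, this is
condition~\eqref{eq:cob}, which proves statement~1.
\end{proof}

Two further facts follow. Every member of $V^*$ occurs in some spanning tuple,
so $V^*$ is exactly the set $A$. Every step before the first repetition lowers
the dimension, so $V^*=V_N$ for $N=\dim V_0$, as in \cite{S12}.

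\paragraph{Note:}
From~\eqref{eq:cob} onward, $X_I$ serves only as the set on which functions are
compared. The proof thus covers two other conventions as well. If $F$ is
defined everywhere and transformations are defined by the
identity~\eqref{eq:cob} on all of $\R^n$, compare functions on $\R^n$. If
Definition~\ref{def:cob} is imposed only on the trajectories that start in
$X_0$, in the spirit of \cite{B18}, compare functions on the set of states that
these trajectories visit. In every case, \eqref{eq:iter} refers to true
equality of functions. We make no claim that this equality is decidable.

\section{Abstractions for Discrete and Hybrid Systems}\label{sec:hybrid}

In this section, we apply the same choice to several spaces at once.

\subsection{System Models}

A \emph{hybrid system} has finitely many locations and finitely many
transitions. A transition $t$ leads from a location $\ell$ to a location $m$,
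and has a guard $C_t\subseteq\R^n$ and an update $U_t:\R^n\to\R^n$. A location
$\ell$ may also carry a continuous system as in Section~\ref{sec:ode}, with
domain $X_\ell$ and Lie derivative $\lie_\ell$. A discrete transition system is
the case in which no location carries one.

\begin{definition}\label{def:hybrid}
A family of maps $\alpha_\ell:\R^n\to\R^{r_\ell}$, one for each location, is a
\emph{degree-$d$ CoB transformation} if
\begin{enumerate}
\item $\alpha_\ell$ satisfies Definition~\ref{def:cob} for the continuous
system at $\ell$, whenever there is one; and
\item for each transition $t$ from $\ell$ to $m$, there is a polynomial map
$P_t$ of degree at most $d$ with $\alpha_m\circ U_t=P_t\circ\alpha_\ell$ on
$\R^n$.
\end{enumerate}
\end{definition}

The abstract transition has guard $\alpha_\ell(C_t)$ and update $P_t$. The
abstract initial set is the image of the original one. Padding the tuples with
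zeros to a common length gives the abstractions of \cite[Section~3]{S12}.

\subsection{Combining Flows and Jumps}

We describe flows and jumps alike by \emph{rules} $(\ell,m,\Lambda,X)$, where
$\Lambda$ is a linear operator whose values are functions on $X$. A continuous
system at $\ell$ gives the rule $(\ell,\ell,\lie_\ell,X_\ell)$. A transition
$t$ from $\ell$ to $m$ gives the rule $(\ell,m,\,g\mapsto g\circ U_t,\,\R^n)$.
By~\eqref{eq:cob}, Definition~\ref{def:hybrid} asks that for every rule and
every component $g$ of $\alpha_m$,
\begin{equation}\label{eq:rule}
\Lambda g=p\circ\alpha_\ell\ \text{ on } X,\quad\text{for some polynomial $p$ of degree at most $d$.}
\end{equation}

\emph{Applying} the rule to a collection of spaces, one for each location,
replaces $V_m$ by its subspace $\{g\in V_m:\Lambda g\in\pp{V_\ell}\}$ and leaves
the other spaces unchanged. Here the products in $\pp{V_\ell}$ are restricted
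to $X$. A \emph{fair schedule} is a sequence of rules in which every rule
occurs infinitely often.

\begin{theorem}\label{thm:hybrid}
For each location $\ell$ of a hybrid system, let $V_\ell^{(0)}$ be a
finite-dimensional space of continuous functions, differentiable if $\ell$
carries a continuous system. Let $d\geq1$. Under any fair schedule, the
collection becomes constant after finitely many steps. Its limit $(V_\ell^*)$
has the following properties.
\begin{enumerate}
\item Any tuples $\alpha_\ell$ that span the spaces $V_\ell^*$ form a
degree-$d$ CoB transformation.
\item If $(\beta_\ell)$ is a degree-$d$ CoB transformation with each
$\beta_\ell$ over $V_\ell^{(0)}$, then each $\beta_\ell$ is over $V_\ell^*$.
\item The limit does not depend on the schedule.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A_\ell$ be the set of components of $\beta_\ell$, taken over all the
transformations in statement~2. Consider the stages at which
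$A_\ell\subseteq V_\ell$ for every $\ell$. The initial stage is one of them.
Choose one for which $\sum_\ell\dim V_\ell$ is least.

Let $(\ell,m,\Lambda,X)$ be the next rule. By~\eqref{eq:rule}, we have
$\Lambda(A_m)\subseteq\pp{V_\ell}$, so the rule preserves all the inclusions.
By minimality, it changes nothing. The following stage is therefore minimal
too, and so is each later one. The collection stays at a limit with
$A_\ell\subseteq V_\ell^*$ for every $\ell$, which proves convergence and
statement~2.

By fairness, every rule is applied to the limit and leaves it unchanged. Thus
$\Lambda(V_m^*)\subseteq\pp{(V_\ell^*)}$ for every rule. For spanning tuples,
\eqref{eq:expand} with $X$ in place of $X_I$ turns this inclusion
into~\eqref{eq:rule}, which proves statement~1. Finally, every member of
$V_\ell^*$ occurs in some spanning tuple. Hence $V_\ell^*=A_\ell$, and $A_\ell$
was defined without reference to the schedule.
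\end{proof}

\section{Comparison and Evaluation}\label{sec:eval}

The table lists the steps on which the proof in \cite{S12} rests, and what
becomes of each of them here. Our comparison is with the arXiv text. We have
not examined the proofs in the journal version~\cite{S16} or in \cite{B18}.

\begin{center}
\begin{tabular}{|p{8.1cm}|p{5.6cm}|}
\hline
Step in \cite{S12} & In Section~\ref{sec:ode}\\
\hline\hline
Simulation criterion and Jacobian formula (Theorem~2.1, Lemma~2.1)
 & The chain rule, \eqref{eq:cob}\\ \hline
Iterates are subspaces (Lemma~2.3(1))
 & They are linear preimages\\ \hline
A fixed point is closed, and a closed space gives a transformation
(Lemma~2.3(2), Theorem~2.4)
 & Read off from \eqref{eq:expand} and \eqref{eq:iter}\\ \hline
A transformation spans a closed space (Lemma~2.2, proof of Theorem~2.5)
 & Not needed\\ \hline
Convergence by a dimension count, then completeness by induction (proof of
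Theorem~2.5)
 & One minimal choice\\ \hline
\end{tabular}
\end{center}

The first three rows are economies of presentation, which the earlier proof
could adopt. The last two rows change the argument, and they also separate it
from the later proofs of related results. Adapting
\cite[Proposition~3]{CMT26} to Theorem~\ref{thm:main} would retain both of
those steps. Adapting \cite{ZK21} would require a monotone operator on a
lattice of subspaces, the passage from a transformation to a closed space, and
a proof that the iteration reaches the greatest fixed point.

\paragraph{The Omitted Step:}
One can check that the passage to a closed space is not hidden in our proof,
because the argument still works where that step is false. Replace $\lie$ by an
arbitrary operator $\Lambda$, possibly non-linear. Define transformations
by~\eqref{eq:cob}, and let $V_{i+1}$ be the span of the set
in~\eqref{eq:iter}. Our proof gives convergence and statement~2 word for word.
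It gives statement~1 for any basis chosen from that set at the limit. Now take
$d=1$ and $\Lambda g=|g|$ on $\R$. The pair $(e^x,e^{-x})$
satisfies~\eqref{eq:cob}. Its span is not closed, since $|e^x-e^{-x}|$ is not
differentiable at $0$.

\paragraph{Constant Functions:}
The proof in \cite{S12} asserts that $1$ and the components of a transformation
span a subspace of $V_0$. This fails when $1\notin V_0$, as in
Example~\ref{ex:ode}. The slip is harmless, since one can leave $1$ out of the
generators. It does not arise here, because we form no such space.

\section{Conclusion and Future Directions}

For a finite-dimensional initial space, the smallest iterate that contains the
components of all degree-$d$ transformations cannot be refined further. This
fact gives convergence, soundness and completeness of the CoB search for ODEs,
and for finite discrete and hybrid models under fair schedules. The argument
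needs a minimal iterate to exist. It therefore does not cover the iterations
over cones used for differential inequalities in \cite{S11}, since a cone can
shrink without losing dimension. It would be useful to identify families of
cones for which a minimal choice is still available.

\end{document}
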